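\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Xx}{\mathcal X}
\newcommand{\Zz}{\mathcal Z}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Nn}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A curse of dimensionality for the $V$-matrix estimator]{A curse of dimensionality for the $V$-matrix estimator of conditional expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many observations the estimator of Vapnik--Izmailov and L\^e needs in dimension $d$. For uniform inputs and the Lebesgue weight we find a sharp exponential threshold, which is $(2/\sqrt e)^d$ when the residual is integrated over the unit cube. At smaller exponential rates, under random sign noise, the estimator fails in the sup norm for every kernel with unit diagonal and every regularization parameter. At larger rates it succeeds for all Gaussian kernels of diverging bandwidth. We then allow other weights. For a smooth kernel and a normalized problem, a suitable weight gives excess risk $O((H+1)/\sqrt m)$ from $m$ observations, where $H$ is the Hardy--Krause constant of the kernel. For a rank-one kernel with $H=2\cdot3^{d-1}$, every weight and every monotone norm, even if chosen from the data, has worst-case excess risk at least of order $\min\{1/d,H/\sqrt m\}$.
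\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $\Xx\coloneqq[0,1]^d$ and $\Zz\coloneqq\Xx\times\R$. The coordinates of $x\in\R^d$ are written $x^{(1)},\dots,x^{(d)}$, and $x\le a$ is understood coordinatewise. For a probability measure $\mu$ on $\Zz$, let $\mu_\Xx$ be its marginal on $\Xx$ and let $r(x)\coloneqq\E_\mu(y\mid x)$. By a \emph{kernel} we mean a continuous, symmetric, positive semidefinite function $K$ on $\Xx\times\Xx$. Its reproducing kernel Hilbert space is $\Hh_K$, with norm $\|\cdot\|_K$, and $K_x\coloneqq K(\cdot,x)$.

We wish to estimate $r$ from a sample $S_m=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, with law $\mu^m$. Let $Q\supset\Xx$ be a compact rectangle, and let $I(a,x)\coloneqq\mathbf 1_{\{x\le a\}}$. The function $r$ solves the integral equation
\[
\int I(a,x)r(x)\,d\mu_\Xx(x)=B_\mu(a)\coloneqq\int I(a,x)\,y\,d\mu(x,y),\qquad a\in Q.
\]
The empirical versions of its two sides are
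\[
(A_{S_m}f)(a)\coloneqq\frac1m\sum_{i=1}^mI(a,x_i)f(x_i),\qquad
B_{S_m}(a)\coloneqq\frac1m\sum_{i=1}^mI(a,x_i)y_i.
\]
Given $\gamma>0$ and a probability measure $\nu$ on $Q$, which we call the \emph{weight}, the $V$-matrix estimator of Vapnik and Izmailov \cite{VI2015} is
\begin{equation}\label{eq:est}
f_{S_m,\gamma}\coloneqq\operatorname*{arg\,min}_{f\in\Hh_K}\ \|A_{S_m}f-B_{S_m}\|^2_{L^2(Q,\nu)}+\gamma\|f\|_K^2.
\end{equation}

L\^e \cite{Le2026} studies this estimator when $\nu$ is the normalized Lebesgue measure. For a smooth kernel, a marginal of full support, $r\in\Hh_K$ and a bounded second moment, \cite[Theorem 3.3]{Le2026} gives consistency in $\Hh_K$. Moreover, \cite[Theorem 3.10]{Le2026} gives consistency in every $C^s$-norm uniformly over suitable classes, for example bounded classes with a fixed marginal. The error bound behind these theorems holds for $\gamma$ below an inexplicit threshold $\gamma_0$. It contains the term
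\begin{equation}\label{eq:le}
4(2m+1)^d\exp\Big(-\frac{C_2^2\,m\gamma}{8\,C(K,Q)^2}\Big),
\end{equation}
where $C(K,Q)$ is the constant of a Koksma--Hlawka inequality \cite[Lemma 3.4]{Le2026}. This leaves open how the sample size must grow with $d$. It has been observed that criteria like \eqref{eq:est} degenerate when $d$ is large \cite{Escanciano2006,VI2019,MJB2020,Tsyawo}, but we know of no lower bound on the sample size of \eqref{eq:est} that allows for the choice of kernel and of $\gamma$.

We show that the growth is exponential, and we find the exponent for the uniform marginal and the sup norm. The lower bound holds for every kernel with $K(x,x)=1$, even if $\gamma$ is chosen by an oracle that knows $r$. The matching upper bound holds for Gaussian kernels of diverging bandwidth and bounded conditional variance. For these kernels the corresponding exponent of kernel ridge regression is zero.

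Since \cite[Theorem 2.1]{Le2026} allows the residual to be measured in any normed space, we also ask what another norm can achieve. A weight adapted to the kernel removes the exponential cost for the Gaussian kernels just mentioned. It cannot do so for all smooth kernels. We give a one-parameter model in which every monotone norm of the residual needs at least a constant times $9^d$ observations in the worst case. This is the order of $C(K,Q)^2$ in that model, and a suitable weight attains it.

The paper is arranged as follows. Section \ref{sec:threshold} contains the threshold for the Lebesgue weight (Theorem \ref{thm:threshold}) and a comparison with related work (Remarks \ref{rem:le}--\ref{rem:related}). Section \ref{sec:weights} treats arbitrary weights (Theorem \ref{thm:weights}, Remarks \ref{rem:complexity} and \ref{rem:gauss}). Appendix \ref{sec:app} proves a stability estimate for Gaussian kernels, Lemma \ref{lem:stab}.

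\section{A sharp threshold for the Lebesgue weight}\label{sec:threshold}

Fix $L\ge1$. In this section $Q=[-1,L]^d$, and $\nu$ is the normalized Lebesgue measure on $Q$. The lower corner of $Q$ only affects the scale of $\gamma$. The case $L>1$ is that of \cite{Le2026}, while $L=1$ amounts to integrating over $\Xx$ itself. For $s\ge0$ set
\[
\phi(s)\coloneqq\log\int_0^1(L-t)^s\,dt,\qquad J(s)\coloneqq s\phi'(s)-\phi(s),\qquad\kappa\coloneqq J(1).
\]
We have $J(0)=0$ and $J'(s)=s\phi''(s)>0$ for $s>0$. Hence $J$ maps $(0,1)$ onto $(0,\kappa)$. For $L=1$,
\[
J(s)=\log(1+s)-\frac{s}{1+s},\qquad e^\kappa=\frac2{\sqrt e}=1.213\ldots
\]

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\mu_\Xx$ be the Lebesgue measure on $[0,1]^d$. Let $d\to\infty$, with $m$, $K$ and $\mu$ depending on $d$.

1) Let $0<\theta<1$ and $m\le e^{dJ(\theta)}$. Let $K$ be any kernel with $K(x,x)=1$ for all $x$. Let $r\in\Hh_K$ satisfy $0<\|r\|_\infty\le1$, and let $y=r(x)+\xi$, where $\xi$ is uniform on $\{\pm1\}$ and independent of $x$. Then
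\begin{equation}\label{eq:lower}
\liminf_{d\to\infty}\ \mu^m\Big\{\inf_{\gamma>0}\|f_{S_m,\gamma}-r\|_\infty\ge\frac{1-\theta}{16}\,\|r\|_\infty\Big\}\ge\frac15.
\end{equation}

2) Let $\liminf d^{-1}\log m>\kappa$, and let
\begin{equation}\label{eq:gauss}
K(x,x')=\exp\Big(-\sum_{k=1}^d\omega_k\big(x^{(k)}-x'^{(k)}\big)^2\Big),
\end{equation}
where $\omega_k\ge0$ and $\Omega\coloneqq\sum_k\omega_k=o(d)$. Then there are $c>0$ and a deterministic sequence $\gamma_d>0$ such that, for all large $d$ and all $\mu$ with this marginal, $\|r\|_K\le1$ and $\operatorname{Var}(y\mid x)\le1$,
\begin{equation}\label{eq:upper}
\mu^m\big\{\|f_{S_m,\gamma_d}-r\|_\infty>e^{-cd}\big\}\le e^{-cd}.
\end{equation}
\end{theorem}

Assertion 1) covers every sequence with $\limsup d^{-1}\log m<\kappa$. Both assertions apply to the kernels \eqref{eq:gauss} with $r=K_{x_0}$, $x_0\in\Xx$, and random sign noise. These kernels include $\exp(-|x-x'|^2/h_d^2)$ for any $h_d\to\infty$, fixed Gaussian kernels in a fixed number of coordinates, and $K\equiv1$.

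\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Steps 1 and 2 prove the first assertion, and Steps 3 and 4 the second. Put
\[
V(x,x')\coloneqq\int_QI(a,x)I(a,x')\,da=\prod_{k=1}^d\big(L-\max\{x^{(k)},x'^{(k)}\}\big),
\]
and write $V_{ij}\coloneqq V(x_i,x_j)$, $\xi_i\coloneqq y_i-r(x_i)$ and $\lambda\coloneqq m^2(L+1)^d\gamma$. The matrix $(V_{ij})$ is positive semidefinite and has nonnegative entries. The estimator $f=f_{S_m,\gamma}$ minimizes
\[
\sum_{i,j}V_{ij}(f(x_i)-y_i)(f(x_j)-y_j)+\lambda\|f\|_K^2 .
\]
With $u\coloneqq f-r$, the first order condition is
\begin{equation}\label{eq:normal}
\lambda f=\sum_{i,j}V_{ij}\big(\xi_j-u(x_j)\big)K_{x_i}.
\end{equation}
We use the notation
\[
w_i\coloneqq V_{ii},\qquad w^*\coloneqq\max_iw_i,\qquad Z\coloneqq\sum_{i,j}V_{ij},\qquad Z'\coloneqq\sum_{i\ne j}V_{ij}.
\]
With $\alpha\coloneqq L-\frac12$ and $\beta\coloneqq L-\frac23$ we have $\E V_{11}=\alpha^d$ and $\E V_{12}=\beta^d$.

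\medskip
\underline{Step 1.} {\it The influence of the heaviest observation.}

\begin{lemma}\label{lem:one}
Under the assumptions of Assertion 1), conditionally on $x_1,\dots,x_m$, with probability at least $1/4$,
\[
\inf_{\gamma>0}\|f_{S_m,\gamma}-r\|_\infty\ge\frac{w^*-Z'}{3Z}\,\|r\|_\infty.
\]
\end{lemma}

\begin{proof}
Choose $k$ with $w_k=w^*$, and $s\in\{\pm1\}$ with $s\,r(x_k)\ge0$. Put $c_j\coloneqq\sum_iK(x_k,x_i)V_{ij}$. Since $|K|\le1$ and $K(x_k,x_k)=1$, we have $\sum_j|c_j|\le Z$ and $c_k\ge w^*-Z'$. The event
\[
s\,\xi_k=-1,\qquad s\sum_{j\ne k}c_j\xi_j\le0
\]
has conditional probability at least $1/4$ and does not involve $\gamma$. Suppose that it occurs, fix $\gamma>0$, and put $\eps\coloneqq\|u\|_\infty$. We may assume $\eps\le\|r\|_\infty/3$, since otherwise the required bound holds. Taking sup norms in \eqref{eq:normal} gives
\[
\tfrac23\lambda\|r\|_\infty\le\lambda\|f\|_\infty\le(1+\eps)Z\le\tfrac43Z,
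\]
so $\lambda\le2Z/\|r\|_\infty$. Evaluating \eqref{eq:normal} at $x_k$ gives
\[
-\lambda\eps\le\lambda\,s f(x_k)=s\sum_jc_j\big(\xi_j-u(x_j)\big)\le-c_k+\eps Z.
\]
Thus $w^*-Z'\le c_k\le\eps(\lambda+Z)\le3\eps Z/\|r\|_\infty$.
\end{proof}

\underline{Step 2.} {\it Below the threshold, one entry carries a fixed fraction of $Z$.}

\begin{lemma}\label{lem:cond}
Let $0<\theta<\theta'<1$ and $m\le e^{dJ(\theta)}$. Then
\begin{equation}\label{eq:cond}
\liminf_{d\to\infty}\Pb\Big\{\sum_iw_i\le\frac{5w^*}{1-\theta'}\Big\}\ge\frac45,
\end{equation}
and $Z'/w^*\to0$ in probability.
\end{lemma}

\begin{proof}
The variable $\ell_i\coloneqq\log w_i$ is a sum of $d$ independent copies of $\log(L-t)$, with $t$ uniform on $[0,1]$. Each copy has the log-concave density $v\mapsto e^v$ on $(\log(L-1),\log L)$. Convolutions and tail integrals of log-concave densities are log-concave \cite{Prekopa1973}. Therefore
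\[
\Lambda(v)\coloneqq-\log\Pb\{\ell_1>v\}
\]
is convex on $(-\infty,d\log L)$. By Cram\'er's theorem \cite[Theorem 2.2.3]{DZ1998},
\begin{equation}\label{eq:cramer}
d^{-1}\Lambda\big(d\phi'(s)\big)\to J(s)\qquad\text{for every }s>0.
\end{equation}

Choose $\theta_1\in(\theta,\theta')$ and put $v_1\coloneqq d\phi'(\theta_1)$, $v_2\coloneqq d\phi'(\theta')$. By \eqref{eq:cramer},
\[
\frac{\Lambda(v_2)-\Lambda(v_1)}{v_2-v_1}\to\frac{\int_{\theta_1}^{\theta'}s\phi''(s)\,ds}{\int_{\theta_1}^{\theta'}\phi''(s)\,ds}<\theta'.
\]
For large $d$, convexity then gives
\begin{equation}\label{eq:slope}
\Lambda(v)-\Lambda(v')\le\theta'(v-v')\qquad\text{whenever }v'\le v\le v_1.
\end{equation}
Also $\Pb\{\max_i\ell_i>v_1\}\le me^{-\Lambda(v_1)}\to0$, because $J(\theta)<J(\theta_1)$.

The variables $U_i\coloneqq e^{-\Lambda(\ell_i)}$ are independent and uniform on $(0,1)$. Let $U_{(1)}<\dots<U_{(m)}$ be their order statistics. On the event $\max_i\ell_i\le v_1$, inequality \eqref{eq:slope} yields
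\[
\sum_i\frac{w_i}{w^*}\le R\coloneqq\sum_{k=1}^m\Big(\frac{U_{(1)}}{U_{(k)}}\Big)^{1/\theta'}.
\]
For $k\ge2$ the ratio $U_{(1)}/U_{(k)}$ has density $(k-1)(1-t)^{k-2}$ on $(0,1)$. The sum of these densities over all $k\ge2$ is $t^{-2}$. Hence
\[
\E R\le1+\int_0^1t^{1/\theta'-2}\,dt=\frac1{1-\theta'},
\]
and Markov's inequality proves \eqref{eq:cond}.

For the second claim, it suffices to treat subsequences along which $d^{-1}\log m\to J(s)$ for some $s\in[0,\theta]$. Then, for every $\eta>0$,
\[
\Pb\big\{\log w^*\ge d(\phi'(s)-\eta)\big\}\to1.
\]
If $s=0$, this follows from the law of large numbers for $\ell_1$. If $s>0$, it follows from \eqref{eq:cramer}, which gives $m\,\Pb\{\ell_1>d\phi'(s')\}\to\infty$ for $0<s'<s$. On the other hand,
\[
\E Z'\le m^2\beta^d=\exp\big(d(2J(s)+\log\beta+o(1))\big).
\]
By Markov's inequality, it remains to show that
\begin{equation}\label{eq:gap}
\Delta(s)\coloneqq\phi'(s)-2J(s)>\log\beta\qquad\text{for }0\le s\le1.
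\end{equation}

Since $\Delta'(s)=(1-2s)\phi''(s)$, the minimum of $\Delta$ on $[0,1]$ is attained at an endpoint. Jensen's inequality for the convex function $v\mapsto\log(L-1+e^v)$ gives
\[
\Delta(0)=\int_0^1\log(L-1+t)\,dt\ge\log(L-1+e^{-1})>\log\beta,
\]
because $e<3$. At the other endpoint, $\Delta(1)=\log\alpha-\kappa$. Convexity of $\phi$ gives $\phi'(1)\le\phi(2)-\phi(1)$. As $\alpha\ge\frac12$, we obtain
\begin{equation}\label{eq:kappa}
e^\kappa\le e^{\phi(2)-2\phi(1)}=1+\frac1{12\alpha^2}\le1+\frac1{6\alpha}<1+\frac1{6\beta}=\frac\alpha\beta.
\end{equation}
This proves \eqref{eq:gap}.
\end{proof}

{\it Continuation of the proof of Theorem \ref{thm:threshold}.} Choose $\theta'\in(\theta,1)$ with $(1-\theta')/15>(1-\theta)/16$. Since $Z=\sum_iw_i+Z'$, Lemma \ref{lem:cond} shows that
\[
\frac{w^*-Z'}{3Z}\ge\frac{1-\theta}{16}
\]
with probability at least $\frac45-o(1)$. This event depends only on $x_1,\dots,x_m$. Lemma \ref{lem:one} therefore gives \eqref{eq:lower}.

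\medskip
\underline{Step 3.} {\it Above the threshold, a law of large numbers holds.} Put
\[
\bar Z\coloneqq\E Z=m\alpha^d+m(m-1)\beta^d\ge\max\{m\alpha^d,\ m^2\beta^d\}.
\]

\begin{lemma}\label{lem:lln}
Let $\liminf d^{-1}\log m>\kappa$. There are $\delta>0$ and $d_0$, depending only on $L$ and the sequence $m(d)$, with the following property. Let $d\ge d_0$, and let $h$ be a measurable map from $\Zz^2$ to a separable Hilbert space with $\E(\|h(z_i,z_j)\|^2\mid x_1,\dots,x_m)\le1$ for all $i,j$. Then $W\coloneqq\sum_{i,j}V_{ij}h(z_i,z_j)$ satisfies
\[
\E\|W-\E W\|\le e^{-2\delta d}\bar Z.
\]
\end{lemma}

\begin{proof}
Write $\zeta_{ij}\coloneqq V_{ij}h(z_i,z_j)$, and let $1<p\le2$. Then $\E\|\zeta_{ii}\|^p\le\E w_i^p=e^{d\phi(p)}$. Symmetrization, the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$ and Jensen's inequality give
\begin{align*}
\E\Big\|\sum_i(\zeta_{ii}-\E\zeta_{ii})\Big\|
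&\le2\,\E\Big(\sum_i\|\zeta_{ii}\|^2\Big)^{1/2}\le2\big(me^{d\phi(p)}\big)^{1/p}\\
&=2m\alpha^d\big(e^{d\kappa_p}/m\big)^{(p-1)/p},
\end{align*}
where $\kappa_p\coloneqq(\phi(p)-p\phi(1))/(p-1)$. As $p\downarrow1$ we have $\kappa_p\to\kappa$. For a fixed $p$ close to $1$, the right-hand side is thus an exponentially small multiple of $\bar Z$.

Among the off-diagonal terms, which all have the same mean, $\zeta_{ij}$ and $\zeta_{i'j'}$ are independent unless they share an index. If they share one, their covariance is at most $\E\langle\zeta_{ij},\zeta_{i'j'}\rangle\le\E V_{ij}V_{i'j'}$. Hence
\begin{equation}\label{eq:var}
\E\Big\|\sum_{i\ne j}(\zeta_{ij}-\E\zeta_{ij})\Big\|^2\le2m^2\,\E V_{12}^2+4m^3\,\E V_{12}V_{13}.
\end{equation}
Both expectations factor over the coordinates. Put $v(t,t')\coloneqq L-\max\{t,t'\}$. Almost everywhere $v(t,t')^2<(L-t)(L-t')$. So $\E V_{12}^2=(q_1\alpha^2)^d$ for some $q_1=q_1(L)<1$.

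Next put $F(a)\coloneqq\min\{a,1\}$, so that $\int_0^LF^2=\beta$. For $0<t<1$, the Cauchy--Schwarz inequality gives
\[
\Big(\int_0^1v(t,t')\,dt'\Big)^2=\Big(\int_t^LF(a)\,da\Big)^2<(L-t)\beta.
\]
So $\E V_{12}V_{13}=(q_2\alpha\beta)^d$ for some $q_2=q_2(L)<1$. The right-hand side of \eqref{eq:var} is therefore at most $(2q_1^d+4q_2^d)\bar Z^2$.
\end{proof}

\underline{Step 4.} {\it Passing to the sup norm.} For $u\in C(\Xx)$ define
\begin{gather*}
|u|_0^2\coloneqq\int_\Xx u^2\,dx,\qquad
|u|_1^2\coloneqq\alpha^{-d}\int_\Xx V(x,x)u(x)^2\,dx,\\
|u|_2^2\coloneqq\beta^{-d}\int_\Xx\int_\Xx V(x,x')u(x)u(x')\,dx\,dx'.
\end{gather*}

\begin{lemma}\label{lem:stab}
Let $K$ be given by \eqref{eq:gauss} with $\Omega=o(d)$, and let $\eta>0$. For all large $d$, all $u\in\Hh_K$ and $j\in\{0,1,2\}$,
\[
\|u\|_\infty\le e^{\eta d}|u|_j+e^{-d}\|u\|_K.
\]
\end{lemma}

This lemma is proved in Appendix \ref{sec:app}.

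{\it Completion of the proof of Theorem \ref{thm:threshold}.} Take $\delta$ from Lemma \ref{lem:lln}, and choose $\gamma_d$ so that $\lambda=e^{-\delta d}\bar Z$. Put
\[
\hat T\coloneqq\sum_{i,j}V_{ij}\,K_{x_i}\otimes K_{x_j},\qquad T\coloneqq\E\hat T,\qquad N\coloneqq\sum_{i,j}V_{ij}\,\xi_jK_{x_i}.
\]
The operator $\hat T$ is positive semidefinite, $\E N=0$, and \eqref{eq:normal} reads
\[
(\hat T+\lambda)u=N-\lambda r.
\]
Apply Lemma \ref{lem:lln} to $\hat T$ in the space of Hilbert--Schmidt operators, and to $N$ in $\Hh_K$. By Markov's inequality, with probability at least $1-2e^{-\delta d}$,
\[
\|\hat T-T\|_{\mathrm{op}}\le\lambda,\qquad\|N\|_K\le\lambda.
\]
On this event $\|u\|_K\le2$ and $\langle\hat Tu,u\rangle\le4\lambda$. Consequently
\[
m\alpha^d|u|_1^2+m(m-1)\beta^d|u|_2^2=\langle Tu,u\rangle\le8\lambda,
\]
and so $\min\{|u|_1^2,|u|_2^2\}\le8e^{-\delta d}$. Lemma \ref{lem:stab} with $\eta=\delta/4$ gives $\|u\|_\infty\le3e^{-\delta d/4}+2e^{-d}$. This proves \eqref{eq:upper}.
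\end{proof}

\begin{remark}[Comparison with L\^e \cite{Le2026}]\label{rem:le}
(1) If $K(x,x)=1$, the sup norm is dominated by $\|\cdot\|_K$, as well as by every $C^s$-norm. Thus \eqref{eq:lower} applies to all the norms in \cite[Theorems 3.3 and 3.10]{Le2026}. No refinement of those theorems can give a sample size subexponential in $d$, even for estimating a constant. For smooth $K$, our examples meet the assumptions made there, except that the cube has corners. If $K$ is defined near the cube, one can pass to a slightly larger smooth domain and spread an additional mass $o(1/m)$ over it. This does not affect \eqref{eq:lower}.

(2) The method of \cite[Theorem 2.1]{Le2026} relies on $B_{S_m}$ being close to $B_\mu$. For random sign noise and $\|r\|_\infty\le1$ we have
\[
\E\|B_{S_m}-B_\mu\|^2_{L^2(\nu)}\ge\frac{\alpha^d}{m(L+1)^d},\qquad
\|B_\mu\|^2_{L^2(\nu)}\le\frac{\beta^d}{(L+1)^d}.
\]
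By \eqref{eq:kappa}, the interval $(e^\kappa,\alpha/\beta)$ is nonempty; for $L=1$ it is $(2/\sqrt e,3/2)$. If $m^{1/d}$ converges to a point of this interval, then \eqref{eq:upper} holds although the mean square error of $B_{S_m}$ is exponentially larger than $\|B_\mu\|^2$.
\end{remark}

\begin{remark}[Comparison with kernel ridge regression]\label{rem:krr}
Kernel ridge regression is obtained by replacing $(V_{ij})$ with the identity matrix. Then $\E\|\hat T-T\|_{\mathrm{op}}$ and $\E\|N\|_K$ are at most $\sqrt m$. With $\lambda=m^{3/4}$, the argument of Step 4 gives $\|u\|_K\le2$ and $|u|_0^2\le8m^{-1/4}$ with probability at least $1-2m^{-1/4}$. By Lemma \ref{lem:stab}, this estimator satisfies \eqref{eq:upper} whenever $\liminf d^{-1}\log m>0$.
\end{remark}

\begin{remark}[Comparison with other results]\label{rem:related}
Vapnik and Izmailov \cite{VI2019} proposed an additive $V$-matrix because the multiplicative one can be ill-conditioned for large $d$; see also \cite{MJB2020}. In econometrics, the unpenalized parametric form of \eqref{eq:est}, with the empirical weight, is due to Dom\'inguez and Lobato \cite{DL2004}. Escanciano \cite{Escanciano2006} and Tsyawo \cite{Tsyawo} discuss the loss of information in such criteria for a large but fixed number of covariates.

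The sum $\sum_iw_i$ is the partition function of a random energy model \cite{Derrida1981,BBM2005}, and \eqref{eq:cond} is a form of the known freezing transition in such models. The number $\kappa$ is the Kullback--Leibler divergence of the density $(L-t)/\alpha$ from the uniform density. This agrees with the result of Chatterjee and Diaconis \cite{CD2018} on the sample size in importance sampling; they also study the ratio $w^*/\sum_iw_i$. Their lower bound for self-normalized averages uses a specially chosen integrand. Theorem \ref{thm:threshold} concerns the full matrix $(V_{ij})$ and a regularized inverse problem, and its lower bound holds for all normalized kernels and all $\gamma$ at once.

Exponential lower bounds are also known for discrepancy; see \cite{SW1998,Dick2026} and the references there. They concern the approximation of a distribution function. As Remark \ref{rem:le}(2) shows, a poor approximation of $B_\mu$ does not imply that the estimator fails.
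\end{remark}

\section{Estimating conditional expectation with an arbitrary weight}\label{sec:weights}

In this section the marginal $\mu_\Xx$ is arbitrary, and $K$ is the restriction of a smooth kernel defined near $\Xx$. Let $\sigma\coloneqq(dt+\delta_1)^{\otimes d}$, a finite measure on $[0,1]^d$. For a smooth function $h$ and $a\in[0,1]^d$ put
\[
Dh(a)\coloneqq\Big(\prod_{k:\,a^{(k)}<1}(-\partial_k)\Big)h(a).
\]
The fundamental theorem of calculus, applied in each variable, gives
\begin{equation}\label{eq:rep}
h(x)=\int I(a,x)\,Dh(a)\,d\sigma(a).
\end{equation}
The integral $\int|Dh|\,d\sigma$ equals $|h(1,\dots,1)|$ plus the Hardy--Krause variation of $h$; see \cite{AD2015} for this notion. We define the \emph{Hardy--Krause constant} of $K$ by
\[
H(K)\coloneqq\sup_{\|h\|_K\le1}\int|Dh|\,d\sigma<\infty.
\]

A seminorm $\Nn$ on the bounded Borel functions on $Q$ is called \emph{monotone} if $\Nn(F)\le\Nn(G)$ whenever $|F|\le|G|$ everywhere. Examples are the sup norm and the norms of $L^p(Q,\nu)$ for all weights $\nu$. In particular, this covers the additive $V$-matrix of \cite{VI2019} and the empirical weights of \cite{DL2004,MJB2020}.

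\begin{theorem}\label{thm:weights}
1) Let $K$ be smooth with $K(x,x)\le1$. There is a weight $\nu_K$, depending only on $K$, with the following property. Let $\mu$ satisfy $\|r\|_K\le1$ and $\E(y-r(x))^2\le1$. Then for all $m\ge1$ and $t\ge1$, the estimator \eqref{eq:est} with $\nu=\nu_K$ and $\gamma=1/m$ satisfies
\begin{equation}\label{eq:best}
\mu^m\Big\{\|f_{S_m,\gamma}-r\|^2_{L^2(\mu_\Xx)}>\frac{8t^2(H(K)+t)}{\sqrt m}\Big\}\le\frac2{t^2}.
\end{equation}

2) Let $d\ge2$ and
\begin{equation}\label{eq:parity}
\psi(x)\coloneqq x^{(1)}\prod_{k=2}^d\big(1-2x^{(k)}\big),\qquad K(x,x')\coloneqq\psi(x)\psi(x').
\end{equation}
Then $H(K)=2\cdot3^{d-1}$. For every $m\ge1$ there are a measure $\mu$, with $\operatorname{supp}\mu_\Xx=\Xx$, $r=\psi$ and $|y-r(x)|=1$, and an event of $\mu^m$-probability at least $1/8$ on which the following holds. For every monotone seminorm $\Nn$ and every $\gamma>0$, the minimizer $f$ of
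\[
\Nn(A_{S_m}f-B_{S_m})^2+\gamma\|f\|_K^2
\]
is a nonpositive multiple of $r$, and
\begin{equation}\label{eq:worst}
\|f-r\|_\infty\ge1,\qquad\|f-r\|^2_{L^2(\mu_\Xx)}\ge c\min\Big\{\frac1d,\frac{H(K)}{\sqrt m}\Big\}.
\end{equation}
Here $c>0$ is an absolute constant.
\end{theorem}

The event in Assertion 2) does not depend on $\Nn$ or $\gamma$. Both may therefore be chosen with knowledge of the sample and of $\mu$.

\begin{proof}[Proof of Theorem \ref{thm:weights}]
1) We use the little Grothendieck theorem \cite[Section 5]{Pisier2012}: if $S$ is a compact space and $U$ is a bounded operator from the real space $C(S)$ to a Hilbert space, then there is a probability measure $\nu$ on $S$ such that
\[
\|U\varphi\|\le\sqrt{\pi/2}\,\|U\|\,\|\varphi\|_{L^2(\nu)}\qquad\text{for all }\varphi\in C(S).
\]
Define $U:C([0,1]^d)\to\Hh_K$ by $\langle U\varphi,h\rangle=\int\varphi\,Dh\,d\sigma$. Then $\|U\|\le H(K)$. We obtain a weight $\nu_K$ such that
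\[
\Big|\int\varphi\,Dh\,d\sigma\Big|\le\sqrt{\pi/2}\,H(K)\,\|h\|_K\|\varphi\|_{L^2(\nu_K)}
\]
for all $h\in\Hh_K$ and all continuous $\varphi$. Every bounded Borel function is the $(\nu_K+\sigma)$-a.e.\ limit of a bounded sequence of continuous functions, so the inequality extends to bounded Borel $\varphi$. Taking $\varphi=A_{S_m}h$ and using \eqref{eq:rep}, we get
\begin{equation}\label{eq:link}
\frac1m\sum_{i=1}^mh(x_i)^2\le\sqrt{\pi/2}\,H(K)\,\|h\|_K\|A_{S_m}h\|_{L^2(\nu_K)}.
\end{equation}

Put $\Xi\coloneqq B_{S_m}-A_{S_m}r$ and $\hat\Sigma\coloneqq\frac1m\sum_iK_{x_i}\otimes K_{x_i}$. By independence, $\E\|\Xi\|^2_{L^2(\nu_K)}\le1/m$ and $\E\|\hat\Sigma-\E\hat\Sigma\|^2_{\mathrm{HS}}\le1/m$. With probability at least $1-2/t^2$, both norms are at most $t/\sqrt m$. Suppose this is so, and write $f=f_{S_m,\gamma}$ and $u=f-r$. Comparing the criterion at $f$ and at $r$ gives
\[
\|A_{S_m}u-\Xi\|^2_{L^2(\nu_K)}+\frac{\|f\|_K^2}m\le\frac{t^2+1}m\le\frac{2t^2}m.
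\]
Hence
\begin{equation}\label{eq:ubound}
\|u\|_K\le(1+\sqrt2)t,\qquad\|A_{S_m}u\|_{L^2(\nu_K)}\le\frac{(1+\sqrt2)t}{\sqrt m}.
\end{equation}
Together with \eqref{eq:link}, this yields
\[
\|u\|^2_{L^2(\mu_\Xx)}\le\frac1m\sum_iu(x_i)^2+\frac{t\|u\|_K^2}{\sqrt m}
\le(1+\sqrt2)^2t^2\,\frac{\sqrt{\pi/2}\,H(K)+t}{\sqrt m}.
\]
Since $(1+\sqrt2)^2\sqrt{\pi/2}<8$, this proves \eqref{eq:best}.

\medskip
2) We have $\Hh_K=\R\psi$ and $\|\psi\|_K=\|\psi\|_\infty=1$. The integral $\int|D\psi|\,d\sigma$ factors over the coordinates. The first contributes $2$ and each of the others $3$, which gives the value of $H(K)$.

We construct $\mu$ so that, with probability at least $1/8$, every $a\in Q$ satisfies
\begin{equation}\label{eq:sign}
(A_{S_m}\psi)(a)\ge0\ge B_{S_m}(a).
\end{equation}
On this event $|sA_{S_m}\psi-B_{S_m}|\ge|B_{S_m}|$ for all $s>0$. The criterion is then strictly larger at $s\psi$ than at $0$, whatever $\Nn$ and $\gamma$ are. So the minimizer is a nonpositive multiple of $\psi$.

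\medskip
\underline{Step 1.} {\it The distribution.} Put $\eps\coloneqq1/80$, $c_0\coloneqq10^{-7}$ and
\[
p\coloneqq c_0\min\Big\{\frac1d,\frac{3^{d-1}}{\sqrt m}\Big\},\qquad
\tau\coloneqq\frac{5\eps}{\sqrt m},\qquad x^\circ\coloneqq(\tau,0,\dots,0).
\]
Then $\psi(x^\circ)=\tau$. Let $\rho\coloneqq\delta_1\otimes(\frac13\delta_0+\frac23\delta_1)^{\otimes(d-1)}$. This measure is carried by vertices $x\ge x^\circ$ at which $|\psi|=1$. For $b\ge0$, the integral of $\mathbf 1_{\{t\le b\}}(1-2t)$ against $\frac13\delta_0+\frac23\delta_1$ is $\pm\frac13$. Hence
\begin{equation}\label{eq:cancel}
\Big|\int I(a,x)\psi(x)\,d\rho(x)\Big|\le3^{1-d}\qquad\text{for all }a\in Q.
\end{equation}
For the moment let $\mu_\Xx\coloneqq(1-p)\delta_{x^\circ}+p\rho$. Let $y=\psi(x)+\xi$, with $\xi$ an independent uniform sign.

\medskip
\underline{Step 2.} {\it The signs of the two sides.} Unless $a\ge x^\circ$, both $(A_{S_m}\psi)(a)$ and $B_{S_m}(a)$ vanish. Let $a\ge x^\circ$. Put $G\coloneqq\{i:x_i\ne x^\circ\}$, $n\coloneqq|G|$ and
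\[
R_1(a)\coloneqq\sum_{i\in G}I(a,x_i)\psi(x_i),\qquad R_2(a)\coloneqq\sum_{i\in G}\big(1-I(a,x_i)\big)\xi_i.
\]
Then
\begin{align*}
m(A_{S_m}\psi)(a)&=(m-n)\tau+R_1(a),\\
mB_{S_m}(a)&=m(A_{S_m}\psi)(a)+\sum_{i=1}^m\xi_i-R_2(a).
\end{align*}

By Markov's inequality, $n\le100pm\le m/2$ with probability at least $0.99$. Condition on such a set $G$. Each of $R_1(a)$ and $R_2(a)$ is a sum of $n$ independent variables with values in $[-1,1]$. The second sum is centered. By \eqref{eq:cancel}, the mean of the first is at most $n3^{1-d}\le100c_0\sqrt m\le\eps\sqrt m$ in absolute value. Both depend on $a$ only through the set $\{k:a^{(k)}\ge1\}$. Hoeffding's inequality and a union bound therefore give
\[
|R_1(a)|\le2\eps\sqrt m,\qquad|R_2(a)|\le\eps\sqrt m\qquad\text{for all }a\ge x^\circ,
\]
except with conditional probability at most
\[
4\cdot2^d\exp\Big(-\frac{\eps^2}{200p}\Big)\le4\,(2e^{-7})^d<0.01.
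\]
When these bounds hold, every $a\ge x^\circ$ satisfies
\[
0<m(A_{S_m}\psi)(a)\le7\eps\sqrt m,\qquad mB_{S_m}(a)\le\frac{\sqrt m}{10}+\sum_{i=1}^m\xi_i.
\]
Since $\E(\sum_i\xi_i)^4\le3m^2$, the Paley--Zygmund inequality and symmetry give
\[
\Pb\Big\{\sum_i\xi_i<-\frac{\sqrt m}{10}\Big\}\ge\frac{0.99^2}6>0.16.
\]
Thus \eqref{eq:sign} holds with probability at least $0.14$.

\medskip
\underline{Step 3.} {\it Full support.} Replace $\mu_\Xx$ by its mixture with the Lebesgue measure, giving the latter the weight $1/(100m)$. This changes the law of the sample by at most $0.01$ in total variation. So \eqref{eq:sign} still has probability at least $1/8$. On that event $|f-r|\ge|\psi|$ pointwise. Since $\|\psi\|_\infty=1$ and $\int\psi^2\,d\mu_\Xx\ge0.99p$, we obtain \eqref{eq:worst}.
\end{proof}

\begin{remark}[The Koksma--Hlawka constant]\label{rem:complexity}
Consider the kernel \eqref{eq:parity}, the class of measures in Assertion 1), and $0<\eps<c/d$. By Theorem \ref{thm:weights} with $t=5$, the least sample size at which some monotone seminorm and some $\gamma$ guarantee excess risk at most $\eps$ with probability $0.9$ is of order $9^d/\eps^2$, with absolute constants.

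For this kernel, \cite[Lemma 3.4]{Le2026} holds with $C(K,Q)=2\cdot3^{d-1}$. Indeed, apply to each factor of $\psi$ the identity
\[
\mathbf 1_{\{t\le b\}}h(t)=h(b)\mathbf 1_{\{t\le b\}}-\int_0^b\mathbf 1_{\{t\le b'\}}h'(b')\,db',\qquad t,b\in[0,1].
\]
It expresses $I(a,\cdot)\psi$ as a signed mixture of orthant indicators of total mass at most $2\cdot3^{d-1}$. So the requirement $m\gtrsim C(K,Q)^2$ imposed by \eqref{eq:le} is, for this kernel, a property of the estimator under every monotone norm.

Least squares does not share this property. For the measures constructed above with $m\le9^{d-1}d^2$, the least squares coefficient is conditionally unbiased with variance $1/\sum_i\psi(x_i)^2$. It is accurate once $m/d$ is large. The cancellation \eqref{eq:cancel} is a form of the observation of Minsky and Papert \cite{MP1969} that parity needs exponentially large coefficients when expressed through monotone conjunctions. We do not claim a lower bound in terms of $H(K)$ for every kernel.
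\end{remark}

\begin{remark}[Gaussian kernels]\label{rem:gauss}
The kernels \eqref{eq:gauss} satisfy $H(K)\le e^{3\Omega}$. To see this, discard the coordinates with $\omega_k=0$. In one variable, the functionals $h\mapsto h(1)$ and $h\mapsto h'(b)/\sqrt{4\omega}$, $b\in[0,1]$, have a Gram matrix with diagonal entries $1,\frac12$ and off-diagonal entries at most $\sqrt\omega$ in absolute value. Its largest eigenvalue is at most $1+2\omega$. Integrating over $b$ gives
\[
h(1)^2+\frac1{4\omega}\int_0^1h'(b)^2\,db\le(1+2\omega)\|h\|_K^2.
\]
Taking tensor products and applying the Cauchy--Schwarz inequality, we get $H(K)^2\le\prod_k(1+2\omega_k)(1+4\omega_k)\le e^{6\Omega}$. This use of coordinate weights follows Sloan and Wo\'zniakowski \cite{SW1998}.

Now let $\Omega=o(d)$ and let the marginal be uniform. Combine \eqref{eq:best} and \eqref{eq:ubound}, for $t=e^{\delta d}$ with a small $\delta>0$, with Lemma \ref{lem:stab} for $j=0$. It follows that with the weight $\nu_K$, the conclusion \eqref{eq:upper} holds whenever $\liminf d^{-1}\log m>0$. For these kernels, the exponent $\kappa$ is therefore due entirely to the Lebesgue weight.
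\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:stab}}\label{sec:app}

We first compare the norms on polynomials of low degree, and then approximate elements of $\Hh_K$ by such polynomials. Recall A.~A.~Markov's inequality: a polynomial $p$ of degree at most $n$ on $[0,1]$ satisfies $\|p'\|_\infty\le2n^2\|p\|_\infty$.

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Fix $j\in\{0,1,2\}$. We have $|u|_j\le\|u\|_\infty$ and $|1|_j=1$. Moreover, $|\cdot|_j$ comes from the $d$-th tensor power of the corresponding inner product in one variable.

\underline{Step 1.} {\it One variable.} We claim that there is $C=C(L)\ge1$ such that every polynomial $p$ of degree $n\ge1$ satisfies
\begin{equation}\label{eq:nik}
\|p\|_\infty\le C^n|p|_j.
\end{equation}
By Markov's inequality, $|p|\ge\frac12\|p\|_\infty$ on a subinterval of $[0,1]$ of length $l=1/(4n^2)$. Hence $|p|_0^2\ge l\|p\|_\infty^2/4$ and $\alpha|p|_1^2\ge l^2\|p\|_\infty^2/8$. For $j=2$, put $P(t)\coloneqq\int_0^tp$. Then $\beta|p|_2^2\ge|P|_0^2$, and
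\[
\|p\|_\infty\le2(n+1)^2\|P\|_\infty\le8(n+1)^3|P|_0.
\]
In all three cases \eqref{eq:nik} follows.

\underline{Step 2.} {\it Several variables.} Let $p_0=1,p_1,p_2,\dots$ be the orthonormal polynomials in one variable for $|\cdot|_j$. The $\binom{d+n}n$ products $\prod_kp_{n_k}(x^{(k)})$ with $\sum_kn_k\le n$ form an orthonormal basis of the polynomials of total degree at most $n$. By \eqref{eq:nik}, each has sup norm at most $C^n$. So every polynomial $P$ of total degree at most $n$ satisfies
\[
\|P\|_\infty\le C^n\binom{d+n}n^{1/2}|P|_j\le\Big(\frac{C^2e(d+n)}n\Big)^{n/2}|P|_j.
\]
Take $n=\lceil\eps d\rceil$, with $\eps=\eps(\eta,L)>0$ so small that, for large $d$,
\begin{equation}\label{eq:poly}
\|P\|_\infty\le e^{\eta d}|P|_j.
\end{equation}

\underline{Step 3.} {\it Approximation.} Let $g$ be a centered Gaussian vector with independent coordinates of variances $2\omega_k$. Then $K(x,x')=\E e^{i\langle g,x-x'\rangle}$. Therefore every $u\in\Hh_K$ has the form $u(x)=\E\big(\chi e^{i\langle g,x\rangle}\big)$, for a complex random variable $\chi$ with $\E|\chi|^2=\|u\|_K^2$.

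Replace the exponential by its Taylor polynomial of degree $n-1$, and let $P$ be the real part of the result. For $x\in\Xx$, the variable $\langle g,x\rangle$ has variance at most $2\Omega$. Hence $\E\langle g,x\rangle^{2n}\le(4\Omega)^nn!$, and
\[
\|u-P\|_\infty\le\frac{\big((4\Omega)^nn!\big)^{1/2}}{n!}\,\|u\|_K\le\tau_d\|u\|_K,\qquad
\tau_d\coloneqq\Big(\frac{4e\Omega}n\Big)^{n/2}.
\]
Combining this with \eqref{eq:poly} and $|u-P|_j\le\|u-P\|_\infty$, we obtain
\[
\|u\|_\infty\le e^{\eta d}|u|_j+(1+e^{\eta d})\,\tau_d\|u\|_K.
\]
Since $n\ge\eps d$ and $\Omega/n\to0$, we have $(1+e^{\eta d})\tau_d\le e^{-d}$ for large $d$.
\end{proof}

\end{document}
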